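\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\dH}{d_{\mathcal{H}}}
\newcommand{\Tinv}{T^{\mathrm{inv}}}
\DeclareMathOperator{\card}{card}

\title{A Short Construction of the Set-Valued KKL Observer\\ Under Full Rank and Constant Cardinality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernard and Maghenem proved that a $C^1$ map with injective Jacobian on a compact set, whose nonempty preimages in that set all have $p$ points, has a globally Lipschitz set-valued left inverse with at most $p$ values. This theorem is the basis of their KKL observer for systems with indistinguishable states. Their proof goes through the constant-rank theorem and Almgren's extension theorem for multiple-valued maps. We prove the same statement by writing down the inverse: it is McShane's formula, restricted to a small ball and truncated at zero. The verification takes two short compactness arguments and the triangle inequality, and calls on no extension theorem. We then recover both convergence theorems for the observer. In particular, if an output is generated by $p$ solutions that eventually stay in the compact set and no two of which converge to each other, every continuous selection of the estimate approaches one of them exponentially. The simple-connectedness hypotheses of the original result are not needed.
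\end{abstract}

\section{Introduction}

We study state estimation for the system
\begin{equation}\label{sys}
\dot x=f(x),\qquad y=h(x),
\end{equation}
with $f:\RR^{n_x}\to\RR^{n_x}$ locally Lipschitz and $h:\RR^{n_x}\to\RR^{n_y}$ continuous. The solutions to be estimated evolve in a nonempty compact set $\X\subset\RR^{n_x}$. Several of them may share the same output $y$, and an observer should then return all the candidates.

\subsection{Background on KKL Observers}

The Kazantzis--Kravaris--Luenberger (KKL) method \cite{Lue,KK,AP} runs a filter
\begin{equation}\label{filter}
\dot z=Az+By,\qquad z\in\RR^{n_z},
\end{equation}
where $A$ is Hurwitz, together with a map $T$ satisfying
\begin{equation}\label{pde}
\frac{\partial T}{\partial x}(x)f(x)=AT(x)+Bh(x)\qquad\forall x\in\X.
\end{equation}
The error $z-T(x)$ then decays exponentially, and it remains to invert $T$. Since $z$ need not lie in $T(\X)$, the inverse must be extended to all of $\RR^{n_z}$. When $T$ is injective with Lipschitz inverse, McShane's formula \cite{McS} does this one coordinate at a time. It was used for observers by Rapaport and Maloum \cite{RM}, and in the KKL setting by Afri, Andrieu, Bako and Dufour \cite{AABD}.

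Alleaume and Bernard \cite{AB} considered noninjective $T$ and related its preimages to the classes of indistinguishable states. Bernard and Maghenem \cite{BM} then proved that, if $T$ has full rank and its preimages have constant cardinality $p$, the preimage map has a Lipschitz extension with at most $p$ values \cite[Theorem 2]{BM}. Under further hypotheses, they deduced convergence of the set-valued estimate \cite[Theorem 3]{BM} and of its continuous selections \cite[Theorem 4]{BM}.

\subsection{Context and Motivation}

The difficulty is that the $p$ preimages need not admit a continuous labeling, so one cannot simply extend $p$ single-valued branches. In \cite{BM}, local branches are obtained from the constant-rank theorem. They are assembled into a locally Lipschitz map with values in unordered $p$-tuples, which is shown to be globally Lipschitz and is finally extended by Almgren's theorem.

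That last step is a substantial result in itself. Almgren \cite{Alm} derived it from a bi-Lipschitz embedding of the space of tuples and a Lipschitz retraction onto its image. Goblet \cite{Gob} and De Lellis and Spadaro \cite{DS} extend maps from the boundary of a ball or cube to its interior, and combine this with a Whitney-type argument. Kovalev \cite{Kov} recently treated both tuples and finite subsets over arbitrary absolute Lipschitz retracts, by means of a reconstruction theorem for products of metric stars. Any of these results can serve as the last step of \cite{BM}, once the preimage map is known to be Lipschitz.

These theorems allow the $p$ values to collide. Here the values stay a fixed distance apart and lie in a bounded set. We use these two facts to work at a single scale, where one formula suffices.

\subsection{Contribution}

Assume that $T$ is $C^1$, that its Jacobian is injective on $\X$, and that its nonempty preimages in $\X$ have exactly $p$ points.

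\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem 2]{BM}, with unchanged hypotheses and conclusion (Theorem \ref{thm:main}). The extension is explicit, and Lipschitzness of the preimage map comes out as a consequence instead of being a separate step.
\item When $T$ also solves \eqref{pde} and its preimages are the indistinguishable sets, we recover the Hausdorff convergence of \cite[Theorem 3]{BM} (Theorem \ref{thm:set}). This short deduction is the one in \cite{BM}.
\item When $T$ solves \eqref{pde} and the output is generated by $p$ solutions, eventually in $\X$ and no two converging to each other, we prove \cite[Theorem 4]{BM} by counting (Theorem \ref{thm:sel}). This dispenses with the splitting lemma and with Assumptions 5 and 6 of \cite{BM}, and gives an exponential rate.
\end{enumerate}

The ingredients are classical: McShane's formula, and the separate treatment of distant groups of values, which is standard for multiple-valued maps \cite{Gob,DS}. The observation added here is that, after truncation, the McShane extensions attached to neighboring base points \emph{coincide} wherever they have to be compared. Nothing needs to be glued.

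Sections \ref{sec:prelim} and \ref{sec:problem} fix the definitions and the problem. The inverse is constructed in Section \ref{sec:lip} and applied to the observer in Section \ref{sec:conv}. Section \ref{sec:disc} comments on the assumptions.

\medskip
\noindent\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $x_j$ for the $j$th coordinate of $x$, and $s_+:=\max\{s,0\}$. The distance from a point $x$ to a set $S$ is $d(x,S)$, and $\card(S)$ is the cardinality of $S$. A double arrow $\rightrightarrows$ indicates a set-valued map.

\section{Preliminaries}\label{sec:prelim}

\subsection{Indistinguishability}

\begin{definition}[Indistinguishable set]
Two states are \emph{backward indistinguishable} if the maximal solutions of \eqref{sys} passing through them at time $0$ have equal outputs at every $t\le0$ where both are defined. The set of states in $\X$ that are backward indistinguishable from $x$ is denoted $\ind_\X(x)$.
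\end{definition}

\subsection{Lipschitz Set-Valued Maps}

\begin{definition}[Hausdorff distance and Lipschitzness]
For nonempty finite sets $S,S'\subset\RR^{n_x}$, let
\[
\dH(S,S'):=\max\Big\{\max_{s\in S}d(s,S'),\ \max_{s'\in S'}d(s',S)\Big\}.
\]
A map $F$ with nonempty finite values is \emph{$L$-Lipschitz} if $\dH(F(z),F(z'))\le L|z-z'|$ for all $z,z'$ in its domain.
\end{definition}

Equivalently, for every ordered pair $(z,z')$, each point of $F(z)$ is within $L|z-z'|$ of a point of $F(z')$.

\section{Problem Statement}\label{sec:problem}

Throughout, $\OO\subset\RR^{n_x}$ is an open set containing $\X$, and $T:\OO\to\RR^{n_z}$ is a given $C^1$ map with $n_z\ge n_x$. No regularity of the compact set $\X$ is required. Put
\[
\Z:=T(\X),\qquad T^-(w):=\{x\in\X: T(x)=w\}\quad\text{for } w\in\Z.
\]
We look for a Lipschitz map $\Tinv:\RR^{n_z}\rightrightarrows\RR^{n_x}$ that equals $T^-$ on $\Z$ and never takes more values than $T^-$ does. The observer consists of the filter \eqref{filter} and the estimate $\Tinv(z(t))$. We then want to identify the asymptotic behavior of this set and of its continuous selections.

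\section{Explicit Lipschitz Extension of $T^-$}\label{sec:lip}

Our hypotheses are those of \cite{BM}, with the same numbering.

\begin{assumption}[Constant cardinality]\label{as:card}
For some integer $p\ge1$, every set $T^-(w)$, $w\in\Z$, has exactly $p$ points.
\end{assumption}

\begin{assumption}[Full rank]\label{as:rank}
The matrix $\frac{\partial T}{\partial x}(x)$ has rank $n_x$ at every $x\in\X$.
\end{assumption}

They are used through two lemmas, the first of which is standard.

\begin{lemma}\label{lem:rank}
Under Assumption \ref{as:rank}, there are $r,\ell>0$ such that, for all $x,x'\in\X$,
\begin{equation}\label{local}
|x-x'|\le 2r\quad\Longrightarrow\quad |x-x'|\le\ell\,|T(x)-T(x')|.
\end{equation}
In particular, distinct points of $\X$ with the same image are more than $2r$ apart.
\end{lemma}

\begin{proof}
Otherwise, there are $x^k\ne\tilde x^k$ in $\X$ such that both $x^k-\tilde x^k$ and $(T(x^k)-T(\tilde x^k))/|x^k-\tilde x^k|$ tend to $0$. Along a subsequence, $x^k\to x^*\in\X$ and $(x^k-\tilde x^k)/|x^k-\tilde x^k|\to v$ with $|v|=1$. As $T$ is $C^1$ on a ball around $x^*$, this gives $\frac{\partial T}{\partial x}(x^*)v=0$, contradicting Assumption \ref{as:rank}.
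\end{proof}

\begin{lemma}\label{lem:card}
Under Assumptions \ref{as:card} and \ref{as:rank}, with $r,\ell$ as above, there is $\varepsilon\in(0,r/(4\ell)]$ such that, for all $a\in\X$ and $w\in\Z$,
\begin{equation}\label{match}
|T(a)-w|\le4\varepsilon\quad\Longrightarrow\quad d(a,T^-(w))\le r.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise, there are $a^k\in\X$ and $w^k\in\Z$ with $T(a^k)-w^k\to0$ and $d(a^k,T^-(w^k))>r$. Then $a^k$ and the elements of $T^-(w^k)$ form $p+1$ points of $\X$ at mutual distances greater than $r$. Along a subsequence, they converge to $p+1$ distinct points of $\X$ with the same image, contradicting Assumption \ref{as:card}.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{BM}}]\label{thm:main}
Let $T:\OO\to\RR^{n_z}$, $n_z\ge n_x$, be $C^1$ on an open set $\OO$ containing the compact set $\X$, and let Assumptions \ref{as:card} and \ref{as:rank} hold. Then there are $L>0$ and an $L$-Lipschitz map $\Tinv:\RR^{n_z}\rightrightarrows\RR^{n_x}$ such that $\Tinv=T^-$ on $\Z$ and $1\le\card(\Tinv(z))\le p$ for all $z\in\RR^{n_z}$.
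\end{theorem}

\begin{proof}
Take $r,\ell,\varepsilon$ from the lemmas. The statement is invariant under translations of $\RR^{n_x}$, so we may assume that $\X\subset[0,D]^{n_x}$ with $D\ge r$. Set $K:=D/\varepsilon$, and note that $K\ge\ell$. For $a\in\X$ and $z\in\RR^{n_z}$, define $g(a,z)\in\RR^{n_x}$ by
\begin{equation}\label{defg}
g_j(a,z):=\max_{x\in\X,\ |x-a|\le r}\big(x_j-K|z-T(x)|\big)_+,\qquad j=1,\dots,n_x.
\end{equation}
Let $\pi(z)$ be any point of $\Z$ nearest to $z$, and put
\begin{equation}\label{defTinv}
\Tinv(z):=\big\{g(a,z): a\in T^-(\pi(z))\big\}.
\end{equation}
This set has between $1$ and $p$ elements. Each $g_j(a,\cdot)$ takes values in $[0,D]$, and is $K$-Lipschitz as a maximum of $K$-Lipschitz functions. Since $K\varepsilon=D$, a point $x$ contributes a nonzero term to \eqref{defg} only if $|z-T(x)|<\varepsilon$.

\smallskip
\emph{Step 1: $\Tinv$ extends $T^-$.} Let $z\in\Z$, so that $\pi(z)=z$, and let $a\in T^-(z)$. By \eqref{local}, every $x$ in \eqref{defg} satisfies $x_j-K|T(a)-T(x)|\le a_j$, with equality for $x=a$. As $a_j\ge0$, we get $g(a,z)=a$.

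\smallskip
\emph{Step 2: neighboring base points give the same value.} We claim that, for $a,b\in\X$,
\begin{equation}\label{same}
|a-b|\le r,\quad |T(a)-z|\le3\varepsilon,\quad |T(b)-z|\le3\varepsilon
\quad\Longrightarrow\quad g(a,z)=g(b,z).
\end{equation}
Suppose that $x$ contributes a nonzero term to $g_j(a,z)$. Then $|x-b|\le2r$ and $|T(x)-T(b)|\le4\varepsilon$, so \eqref{local} gives $|x-b|\le4\ell\varepsilon\le r$. The same term therefore appears in $g_j(b,z)$. Hence $g_j(a,z)\le g_j(b,z)$, and \eqref{same} follows by symmetry.

\smallskip
\emph{Step 3: $\Tinv$ is Lipschitz.} Given $z,z'\in\RR^{n_z}$ and $a\in T^-(\pi(z))$, we find $b\in T^-(\pi(z'))$ with
\begin{equation}\label{goal}
|g_j(a,z)-g_j(b,z')|\le K|z-z'|\qquad\text{for all } j.
\end{equation}
If $|z-z'|\ge\varepsilon$, any $b$ works, because the left side is at most $D=K\varepsilon$. If $d(z,\Z)$ and $d(z',\Z)$ are both at least $\varepsilon$, any $b$ works, because the left side is zero.

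In the remaining case, $|z-z'|<\varepsilon$, one of the two distances to $\Z$ is less than $\varepsilon$, and so the other is less than $2\varepsilon$. Thus $|T(a)-\pi(z')|=|\pi(z)-\pi(z')|<4\varepsilon$, and \eqref{match} provides $b\in T^-(\pi(z'))$ with $|a-b|\le r$. Moreover,
\[
|T(a)-z|=d(z,\Z)<2\varepsilon,\qquad |T(b)-z|\le d(z',\Z)+|z'-z|<3\varepsilon.
\]
By \eqref{same}, $g(a,z)=g(b,z)$, and \eqref{goal} holds because $g_j(b,\cdot)$ is $K$-Lipschitz. This proves the theorem with $L=\sqrt{n_x}\,K$.
\end{proof}

\begin{remark}
The proof in \cite{BM} also gives Lipschitzness for the matching distance between unordered $p$-tuples, and so does this one. In the last case of Step 3, the assignment $a\mapsto b$ is a bijection, since the points of $T^-(\pi(z))$ are more than $2r$ apart. In the other two cases, any bijection satisfies \eqref{goal}.
\end{remark}

\begin{example}\label{ex:circle}
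Identify $\RR^2$ with $\mathbb{C}$, let $\X$ be the unit circle, and let $T(x)=x^2$. Then $p=2$, and $T^-$ is the two-valued square root, the standard example of a map with no continuous branch on the circle. On $\X$, we have $|T(x)-T(x')|=|x-x'|\,|x+x'|$ and $|x-x'|^2+|x+x'|^2=4$. So we may take $r=1/2$, $\ell=1$, $\varepsilon=1/8$ and $D=2$. After undoing the translation by $(1,1)$, formula \eqref{defg} reads
\[
g_j(a,z)=\max\Big\{-1,\ \max_{|x|=1,\ |x-a|\le1/2}\big(x_j-16\,|z-x^2|\big)\Big\}.
\]
For $z\ne0$, the set $\Tinv(z)$ is $\{g(a,z),g(-a,z)\}$, where $a^2=z/|z|$. It consists of the two square roots of $z$ on the circle, and reduces to the point $(-1,-1)$ at distance $1/8$ or more from it.
\end{example}

\section{Convergence of the Observer}\label{sec:conv}

In this section, $\Tinv$ is any $L$-Lipschitz map with the properties stated in Theorem \ref{thm:main}, for instance \eqref{defTinv}. Since $A$ is Hurwitz, we can fix $c,\lambda>0$ with $|e^{At}|\le ce^{-\lambda t}$ for $t\ge0$. Suppose that \eqref{pde} holds, that $\phi:[t_0,\infty)\to\X$ solves \eqref{sys}, and that $z$ solves \eqref{filter} with $y=h(\phi)$ on $[t_0,\infty)$. Then $\frac{d}{dt}(z-T(\phi))=A(z-T(\phi))$, whence
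\begin{equation}\label{decay}
|z(t)-T(\phi(t))|\le ce^{-\lambda(t-t_0)}|z(t_0)-T(\phi(t_0))|\qquad\forall t\ge t_0.
\end{equation}

\subsection{Convergence to the Indistinguishable Set}

\begin{assumption}\label{as:ind}
For every $x\in\X$, $T^-(T(x))=\ind_\X(x)$.
\end{assumption}

Conditions under which \eqref{pde} has a solution with this property are given in \cite{AB}.

\begin{theorem}[{\cite[Theorem 3]{BM}}]\label{thm:set}
Let $T$ satisfy the hypotheses of Theorem \ref{thm:main}, equation \eqref{pde} with $A$ Hurwitz, and Assumption \ref{as:ind}. For every solution $\phi:[0,\infty)\to\X$ of \eqref{sys} and every solution $z$ of \eqref{filter} with $y=h(\phi)$,
\[
\dH\big(\Tinv(z(t)),\ind_\X(\phi(t))\big)\le Lc\,e^{-\lambda t}\,|z(0)-T(\phi(0))|\qquad\forall t\ge0.
\]
\end{theorem}

\begin{proof}
We have $\ind_\X(\phi(t))=\Tinv(T(\phi(t)))$, so the left side is at most $L|z(t)-T(\phi(t))|$. Apply \eqref{decay}.
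\end{proof}

\subsection{Convergence of Continuous Selections}

The next assumption concerns a given output $y:[0,\infty)\to\RR^{n_y}$ of \eqref{sys}. The integer $p$ is that of Assumption \ref{as:card}.

\begin{assumption}\label{as:sol}
There are $\bar t>0$ and solutions $\phi_1,\dots,\phi_p:[\bar t,\infty)\to\X$ of \eqref{sys} such that $h(\phi_i)=y$ on $[\bar t,\infty)$ for every $i$, and $\phi_i(t)-\phi_k(t)$ does not tend to zero for any $i\ne k$.
\end{assumption}

As in \cite{BM}, the point is that a continuous selection cannot jump between separated branches. We label the branches by the solutions $\phi_i$ themselves, so that no splitting of $\Tinv$ over a subset of $\RR^{n_z}$ is required. The following statement contains \cite[Theorem 4]{BM}.

\begin{theorem}\label{thm:sel}
Let $T$ satisfy the hypotheses of Theorem \ref{thm:main} and equation \eqref{pde} with $A$ Hurwitz. Let $y$ satisfy Assumption \ref{as:sol}, and let $z$ solve \eqref{filter} with this $y$. Then there are $t_1\ge\bar t$, $C\ge0$ and continuous maps $\xi_1,\dots,\xi_p:[t_1,\infty)\to\RR^{n_x}$ such that, for all $t\ge t_1$ and all $i$,
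\begin{equation}\label{branches}
\Tinv(z(t))=\{\xi_1(t),\dots,\xi_p(t)\},\qquad |\xi_i(t)-\phi_i(t)|\le Ce^{-\lambda t}.
\end{equation}
Every continuous selection $t\mapsto\hat x(t)\in\Tinv(z(t))$ equals one of the $\xi_i$ on $[t_1,\infty)$. For that index, $\hat x(t)-\phi_i(t)$ tends to zero exponentially.
\end{theorem}

\begin{proof}
Let $\eta(t):=\max_i|z(t)-T(\phi_i(t))|$. By \eqref{decay}, there is $C$ with $L\eta(t)\le Ce^{-\lambda t}$ for $t\ge\bar t$. With $r,\ell$ from Lemma \ref{lem:rank}, choose $t_1\ge\bar t$ such that $\max\{\ell,L\}\,\eta(t)\le r/3$ for $t\ge t_1$. From now on, all times lie in $[t_1,\infty)$.

Fix $i\ne k$. Whenever $|\phi_i(t)-\phi_k(t)|\le r$, \eqref{local} gives
\[
|\phi_i(t)-\phi_k(t)|\le2\ell\,\eta(t)<r.
\]
So the continuous function $|\phi_i-\phi_k|$ never equals $r$. If it stayed below $r$, the same inequality would make it tend to zero, against Assumption \ref{as:sol}. Therefore
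\begin{equation}\label{apart}
|\phi_i(t)-\phi_k(t)|>r\qquad\forall t\ge t_1,\quad\forall i\ne k.
\end{equation}

Since $\phi_i(t)\in\Tinv(T(\phi_i(t)))$, there is $\xi_i(t)\in\Tinv(z(t))$ with $|\xi_i(t)-\phi_i(t)|\le L\eta(t)\le r/3$. By \eqref{apart}, these $p$ points are distinct. As $\Tinv(z(t))$ has at most $p$ elements, \eqref{branches} follows.

To see that $\xi_i$ is continuous at $t$, note that $\xi_i(s)$ is within $L|z(s)-z(t)|$ of some $\xi_k(t)$. For $k\ne i$, however, $|\xi_i(s)-\xi_k(t)|\ge r/3-|\phi_i(s)-\phi_i(t)|$. So $k=i$ when $s$ is close to $t$.

Finally, let $\hat x$ be a continuous selection. The $p$ sets
\[
\{t\ge t_1:\hat x(t)=\xi_i(t)\},\qquad i=1,\dots,p,
\]
are closed, disjoint, and cover the connected set $[t_1,\infty)$. One of them is thus the whole interval.
\end{proof}

\begin{example}
In complex notation, the planar system studied in \cite{AB,BM} is $\dot x=-\mathrm{i}x+(1-|x|^2)x$, $y=x^2$. On the unit circle, the map $T(x)=x^2$ of Example \ref{ex:circle} solves \eqref{pde} for the filter $\dot z=-z+(1-2\mathrm{i})y$. For any solution $\phi$ on the circle, Assumption \ref{as:sol} holds with $\phi_1=\phi$ and $\phi_2=-\phi$. From any $z(0)$, the estimate therefore eventually consists of two continuous curves, which approach $\phi$ and $-\phi$ at the rate $e^{-t}$.
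\end{example}

\section{Discussion of the Assumptions}\label{sec:disc}

In the proof of Theorem \ref{thm:main}, differentiability and Assumption \ref{as:rank} serve only to obtain \eqref{local}. The theorem thus holds, with the same proof, for every continuous $T:\X\to\RR^{n_z}$ that satisfies Assumption \ref{as:card} and \eqref{local} for some $r,\ell>0$.

Given \eqref{local}, Assumption \ref{as:card} is necessary when $\Z$ is connected. Indeed, the points of each preimage are more than $2r$ apart, so the preimages are finite. If $\dH(T^-(w),T^-(w'))\le r$, choosing nearest points gives an injection of each of these two sets into the other. Hence Hausdorff continuity of $T^-$ forces $\card(T^-)$ to be locally constant.

The separation of the values is essential to our argument, which does not reprove the general extension theorems of \cite{Alm,Gob,DS,Kov}. Those theorems bound the Lipschitz constant of the extension by a multiple of that of $T^-$, with a factor depending only on $p$ and the dimensions. Our constant $\sqrt{n_x}\,D/\varepsilon$ depends on the size of $\X$ and on the scale $\varepsilon$, and it may be larger. No bound on this constant is part of the statements of \cite[Theorems 2--4]{BM}.

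\section{Conclusion}

For a $C^1$ transformation with injective Jacobian and preimages of constant cardinality on a compact set, the localized and truncated McShane formula \eqref{defg}--\eqref{defTinv} defines a globally Lipschitz set-valued left inverse. This gives an elementary proof of the extension theorem of Bernard and Maghenem. Their two convergence theorems follow, under Assumption \ref{as:ind} and Assumption \ref{as:sol} respectively, and the second holds with an exponential rate and without any simple-connectedness condition.

\begin{thebibliography}{99}

\bibitem{AABD}
C.~Afri, V.~Andrieu, L.~Bako, and P.~Dufour.
State and parameter estimation: a nonlinear Luenberger observer approach.
\emph{IEEE Trans. on Automatic Control}, 62(2), 2017. arXiv:1511.07687.

\bibitem{AB}
V.~Alleaume and P.~Bernard.
KKL set-valued observers for non-observable systems.
\emph{IFAC Symposium on Nonlinear Control Systems}, 2022. hal-03884423.

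\bibitem{Alm}
F.~J. Almgren.
\emph{Almgren's Big Regularity Paper}.
World Scientific, 2000.

\bibitem{AP}
V.~Andrieu and L.~Praly.
On the existence of a Kazantzis--Kravaris/Luenberger observer.
\emph{SIAM Journal on Control and Optimization}, 45(2):432--456, 2006.

\bibitem{BM}
P.~Bernard and M.~Maghenem.
Reconstructing indistinguishable solutions via set-valued KKL observer.
arXiv:2301.09690, 2023. Theorem and assumption numbers refer to this preprint.

\bibitem{DS}
C.~De~Lellis and E.~Spadaro.
$Q$-valued functions revisited.
\emph{Memoirs of the American Mathematical Society}, 211(991), 2011.

\bibitem{Gob}
J.~Goblet.
Lipschitz extension of multiple Banach-valued functions in the sense of Almgren.
\emph{Houston Journal of Mathematics}, 35(1):223--231, 2009.

\bibitem{KK}
N.~Kazantzis and C.~Kravaris.
Nonlinear observer design using Lyapunov's auxiliary theorem.
\emph{Systems \& Control Letters}, 34(5):241--247, 1998.

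\bibitem{Kov}
L.~V. Kovalev.
Symmetric products and finite subset spaces of absolute Lipschitz retracts.
arXiv:2610.10976, 2026.

\bibitem{Lue}
D.~G. Luenberger.
Observing the state of a linear system.
\emph{IEEE Trans. on Military Electronics}, 8(2):74--80, 1964.

\bibitem{McS}
E.~J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40(12):837--842, 1934.

\bibitem{RM}
A.~Rapaport and A.~Maloum.
Design of exponential observers for nonlinear systems by embedding.
\emph{International Journal of Robust and Nonlinear Control}, 14(3):273--288, 2004.

\end{thebibliography}

\end{document}
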